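# Sharp Step-Size Bounds for a Self-Adaptive Split Feasibility Algorithm in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sunthrayuth and Tuyen proved that a self-adaptive Halpern-type method solves the multiple-set split feasibility problem in a $p$-uniformly convex and uniformly smooth space $E$ when its step parameter stays below $\rho_*=(pq/c_q)^{1/(q-1)}$. We ask whether this bound belongs to the method or only to its proof. Without damping, and with the best constant $c_q$, the bound is sharp in every such space of dimension at least two, already for one polyhedral output set in $\mathbb R^3$. With damping and $N$ output sets, we find the exact threshold when $\dim E>N$ and there are no input constraints. For $p=2$ and $N\ge2$, damping gains nothing. In $L_p$ with $p>2$, a fixed damping enlarges the range by an amount of exact order $N^{-1/(p-1)}$, with or without input constraints. Both statements hold in dimension at least two. Finally, for $p>2$ and every parameter above $\rho_*$, we construct a linear equation in some $\ell_p^m$, with a suitably normed data space, on which the undamped method diverges geometrically from an open set of initial points.

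**Keywords** Split feasibility problem · Banach space · Self-adaptive method · Sharp step-size bound · Bregman distance

**Mathematics Subject Classification** 47J25 · 46B20 · 65K05 · 90C25

## 1 Introduction

Throughout, $1<q\le2\le p<\infty$ and $1/p+1/q=1$. The real Banach space $E$ is $p$-uniformly convex and uniformly smooth, $F$ is reflexive, strictly convex and smooth, and $A:E\to F$ is bounded and linear. Given closed convex input sets $C_1,\dots,C_M\subset E$ and output sets $Q_1,\dots,Q_N\subset F$, the *multiple-set split feasibility problem* [5] is to find a point of

$$\Omega=\bigcap_{i=1}^M C_i\cap\bigcap_{j=1}^N A^{-1}(Q_j). \tag{1.1}$$

All problems in this paper, including the counterexamples, have $\Omega\ne\emptyset$.

Byrne's CQ algorithm [4] for $M=N=1$ in Hilbert spaces uses step-sizes below $2/\|A\|^2$. Its extension to Banach spaces by Schöpfer, Schuster and Louis [12] uses the bound $(q/(c_q\|A\|^q))^{1/(q-1)}$, where $c_q$ is a smoothness constant of $E^*$. López et al. [8] eliminated $\|A\|$ in Hilbert spaces by a step of Polyak type [11]; see [13] for a Banach space version.

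Sunthrayuth and Tuyen [14] combined such steps with the damped Halpern scheme of Alsulami and Takahashi [1]. Let $J=J_p^E$ be the duality mapping and $\Pi_C$ the Bregman projection. Put $f_j(x)=\frac1p\operatorname{dist}(Ax,Q_j)^p$, so that $\nabla f_j=A^*J_p^F(I-P_{Q_j})A$. With $v_{n,0}=x_n$, their method is

$$\begin{cases}
Jv_{n,j}=Jv_{n,j-1}-h_{n,j},\quad h_{n,j}=\dfrac{\rho_nf_j^{p-1}(v_{n,j-1})}{\|\nabla f_j(v_{n,j-1})\|^p}\nabla f_j(v_{n,j-1}),\quad 1\le j\le N,\\[2mm]
Jy_n=a_{n,0}Jv_{n,N}+\sum_{i=1}^Ma_{n,i}J\Pi_{C_i}v_{n,N},\\[1mm]
Jx_{n+1}=\beta_nJx_n+(1-\beta_n)\big(\alpha_nJu_n+(1-\alpha_n)Jy_n\big),
\end{cases} \tag{1.2}$$

where $h_{n,j}=0$ if $f_j(v_{n,j-1})=0$. We call the first line a *sweep* and $\beta_n$ the *damping*. The standing conditions are:

- (C1) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $u_n\to u$;
- (C2) $\inf\rho_n>0$;
- (C3) $a_{n,i}\ge0$, $\sum_{i=0}^Ma_{n,i}=1$, and $\liminf_n a_{n,i}>0$ for $i\ge1$;
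- (C4) $\beta_n\in[0,1)$ and $\limsup\beta_n<1$.

**Theorem 1.1** [14, Theorem 3.1] *If (C1)–(C4) hold and $\sup\rho_n<\rho_*:=(pq/c_q)^{1/(q-1)}$, then $x_n\to\Pi_\Omega u$.*

We always take the best constant $c_q$, defined in Section 2. Theorem 1.1 allows $\beta_n=0$, and its range for $\rho_n$ involves neither $\beta_n$ nor $N$. This suggests two questions.

1. In a given space $E$, is $\rho_*$ the true limit of the method?
2. Is the damping redundant, or does it permit longer steps?

In a Hilbert space with $p=2$, the value $\rho_*=4$ is explained by oscillation between two points. That explanation fails in $L_p$ for $p>2$. There a two-point oscillation of the undamped steps requires $\rho\ge2p^{p-1}$, whereas $\rho_*$ is smaller by a factor exponential in $p$ (Section 4.2). One might therefore expect much room for improvement.

We show that without damping there is none, in any space of dimension at least two (Corollary 3.3). The obstruction is a long cycle: one large step moves away from a solution in Bregman distance, and many small steps lead back. A single polyhedron can produce the whole cycle. With damping, no input constraints and $\dim E>N$, the exact threshold is obtained by replacing $c_q$ with a new constant $c_q(N,\beta)$ (Theorem 3.1). In $L_p$ with $p>2$, damping strictly improves Theorem 1.1 for every $N$, even with input constraints (Theorem 3.4). Theorem 4.1 shows that in $\ell_p^m$ the failure above $\rho_*$ can be stable.

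Several related ideas are known. Damping of strongly over-relaxed operators in Hilbert spaces is studied in [2]. Step-size bounds for mirror descent under relative smoothness, which is not assumed here, appear in [3,10]. Implicit steps based on Bregman projections onto half-spaces avoid $c_q$ [7,9], but define a different algorithm. The general strategy of refuting convergence by interpolating a cycle with a convex function comes from [6,15], and we smooth the interpolant by a Moreau envelope. To our knowledge, the sharpness of $\rho_*$ outside Hilbert spaces and the dependence of the threshold on $N$ and $\beta$ have not been determined before.

## 2 Preliminaries

We use standard facts collected in [14, Section 2] and [16]. The function $\varphi(\xi)=\|\xi\|^q/q$ is strictly convex on $E^*$, and its gradient is $J^{-1}$. Both $J$ and $J^{-1}$ are strictly monotone and uniformly continuous on bounded sets. Put

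$$V(z,\xi)=\frac{\|z\|^p}{p}-\langle z,\xi\rangle+\varphi(\xi),\qquad D_p(z,x)=V(z,Jx),$$

$$d(\eta,\xi)=\varphi(\eta)-\varphi(\xi)-\langle J^{-1}\xi,\eta-\xi\rangle=D_p(J^{-1}\xi,J^{-1}\eta).$$

Then $D_p(z,x)$ dominates a positive multiple of $\|z-x\|^p$. The constant $c_q$ is the least number such that $d(\eta,\xi)\le\frac{c_q}{q}\|\eta-\xi\|^q$ on $E^*$. We write $\kappa_*=c_q/q$. Directly from the definitions,

$$V(z,\xi-h)-V(z,\xi)=d(\xi-h,\xi)-\langle J^{-1}\xi-z,h\rangle. \tag{2.1}$$

For $z\in C$, the Bregman projection satisfies

$$\langle z-\Pi_Cx,Jx-J\Pi_Cx\rangle\le0,\qquad D_p(z,\Pi_Cx)+D_p(\Pi_Cx,x)\le D_p(z,x). \tag{2.2}$$

**Lemma 2.1** [17] *Let $\Gamma_n\ge0$ and $\Gamma_{n+1}\le(1-\delta_n)\Gamma_n+\delta_nb_n$, where $\delta_n\in(0,1)$, $\sum\delta_n=\infty$ and $\limsup b_n\le0$. Then $\Gamma_n\to0$.*

For $\rho>0$, set

$$\kappa=\kappa(\rho)=p\rho^{1-q},\qquad Y(h)=\frac{h}{\kappa\|h\|^q}\quad(h\ne0).$$

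Note that $\kappa(\rho_*)=\kappa_*$ and $Y^{-1}(y)=\kappa^{1-p}\|y\|^{-p}y$.

**Lemma 2.2** *Let $h$ be the step in (1.2) taken at $v$ for the set $Q_j$ with parameter $\rho$, and let $Az\in Q_j$. Then*

$$\langle v-z,h\rangle\ge\kappa\|h\|^q,\qquad \operatorname{dist}(Av,Q_j)\le\kappa\|A\|\,\|h\|^{q-1}. \tag{2.3}$$

*The first inequality is an equality if $Q_j=\{Az\}$. If $Av\notin Q_j$, then $Y(h)=\nabla f_j(v)/(pf_j(v))$.*

*Proof* We may assume $Av\notin Q_j$. The variational inequality for $P_{Q_j}$ gives $\langle v-z,\nabla f_j(v)\rangle\ge pf_j(v)$, with equality for a singleton. The definition of $h$ gives $pf_j(v)/\|\nabla f_j(v)\|=\kappa\|h\|^{q-1}$. Finally, $\|\nabla f_j(v)\|\le\|A\|\operatorname{dist}(Av,Q_j)^{p-1}$. All assertions follow. □

**Definition 2.3** For $\xi_0,h_1,\dots,h_N\in E^*$ and $0<t\le1$, put $\xi_j=\xi_0-h_1-\dots-h_j$ and

$$\Phi_t(\xi_0;h_1,\dots,h_N)=\frac{\varphi\big(\xi_0-t\sum_jh_j\big)-\varphi(\xi_0)}{t}+\sum_{j=1}^N\langle J^{-1}\xi_{j-1},h_j\rangle.$$

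For $0\le\beta<1$, let $c_q(N,\beta)$ be the least constant $c$ such that $\Phi_{1-\beta}\le\frac cq\sum_j\|h_j\|^q$ for all arguments. Set

$$R(N,\beta)=\Big(\frac{pq}{c_q(N,\beta)}\Big)^{1/(q-1)}.$$

By convexity, $\Phi_t$ is nondecreasing in $t$. Also $\Phi_1=\sum_jd(\xi_j,\xi_{j-1})$, and $\Phi_t(\xi;h)=d(\xi-th,\xi)/t$ when $N=1$. Hence

$$(1-\beta)^{q-1}c_q=c_q(1,\beta)\le c_q(N,\beta)\le c_q(N,0)=c_q.$$

To separate the anchor from the rest of (1.2), put

$$\delta_n=(1-\beta_n)\alpha_n,\qquad t_n=\frac{(1-\beta_n)(1-\alpha_n)}{1-\delta_n},\qquad Jw_n=(1-t_n)Jx_n+t_nJy_n.$$

Then $Jx_{n+1}=\delta_nJu_n+(1-\delta_n)Jw_n$, $\inf t_n>0$ and $t_n\le1-\beta_n$. The next lemma isolates the usual Halpern argument.

**Lemma 2.4** *Assume (C1)–(C4), and put $z=\Pi_\Omega u$ and*

$$r_n=\sum_j\|h_{n,j}\|^q+\sum_iD_p(\Pi_{C_i}v_{n,N},v_{n,N}).$$

*If $D_p(z,w_n)\le D_p(z,x_n)-cr_n$ for some $c>0$ and all large $n$, then $x_n\to z$.*

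*Proof* Let $\Gamma_n=D_p(z,x_n)$. For large $n$, convexity of $V(z,\cdot)$ gives $\Gamma_{n+1}\le\delta_nD_p(z,u_n)+(1-\delta_n)\Gamma_n$. Thus $\{x_n\}$ is bounded, and so is $b_n=\langle x_{n+1}-z,Ju_n-Jz\rangle$. Applying (2.1) with $\xi=Jx_{n+1}$ and $h=\delta_n(Ju_n-Jz)$ gives

$$\Gamma_{n+1}\le(1-\delta_n)\Gamma_n+\delta_nb_n',\qquad b_n'=b_n-c(1-\delta_n)r_n/\delta_n.$$

Suppose that $b_n'\ge\varepsilon>0$ along a subsequence. Then $r_n\to0$ along it, and we may assume $x_n\rightharpoonup v$. By uniform continuity of the duality mappings, $v_{n,j}-x_n$, $\Pi_{C_i}v_{n,N}-x_n$ and $x_{n+1}-x_n$ tend to zero along this subsequence. Hence $v\in C_i$ for all $i$. By (2.3), (C2) and weak lower semicontinuity, $Av\in Q_j$ for all $j$. Therefore $b_n\to\langle v-z,Ju-Jz\rangle\le0$, a contradiction. Lemma 2.1 now applies. □

For $L_p$ we need some scalar estimates. Let $E=\mathbb R$ and $q<2$, write $a^{\langle s\rangle}=|a|^s\operatorname{sgn}a$, and put

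$$e(a,b)=\kappa_*|a-b|^q-d(b,a)\ge0,\qquad \Delta(a,b)=\big(a^{\langle q/2\rangle}-b^{\langle q/2\rangle}\big)^2.$$

Both $d$ and $\Delta$ are $q$-homogeneous and positive off the diagonal. Their ratio has a positive finite limit at $\pm(1,1)$. Consequently

$$d(a,b)\asymp\Delta(a,b), \tag{2.4}$$

with constants depending only on $p$. The value of $c_q$ in the next lemma is classical (see [16]); we also need the cases of equality.

**Lemma 2.5** *Let $p>2$ and $E=\mathbb R$.*

(i) *There is a unique $T_*>1$ with $1+T_*^{q-1}=(q-1)(1+T_*)$. The pairs $a\ne b$ with $e(a,b)=0$ are the nonzero multiples of $(1,-T_*)$, and $c_q=(1+T_*^{q-1})/(1+T_*)^{q-1}$.*

(ii) *There is $c>0$, depending only on $p$, such that all real numbers $\xi_0,\dots,\xi_N$ satisfy*

$$\sum_{j=1}^Ne(\xi_{j-1},\xi_j)+\Delta(\xi_0,\xi_N)\ge cN^{1-q}\sum_{j=1}^N|\xi_j-\xi_{j-1}|^q.$$

*Proof* (i) On the set $|a-b|=1$, we have $d(b,a)\to0$ as $|a|\to\infty$. So $d(b,a)/|a-b|^q$ attains its supremum $\kappa_*$. This ratio equals $1/q$ at $a=0$ and equals $2^{1-q}>1/q$ at $(1,-1)$. We may therefore normalize a maximizer by $a=1$. The two stationarity conditions give

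$$b^{\langle q-1\rangle}-1=c_q(b-1)^{\langle q-1\rangle}=(q-1)(b-1).$$

The function $b^{\langle q-1\rangle}-1-(q-1)(b-1)$ is negative on $[0,\infty)\setminus\{1\}$. On $(-\infty,0]$ it is convex, is negative at $0$ and $-1$, and tends to $+\infty$ at $-\infty$. Its only zero other than $1$ is thus a number $-T_*<-1$.

(ii) There is $\delta\in(0,1)$ such that every pair $(a,b)$ satisfies

$$|b|-|a|\ge\delta(|a|+|b|)\qquad\text{or}\qquad e(a,b)\ge\delta|a-b|^q.$$

Otherwise, counterexamples with $\delta\to0$, normalized by $|a-b|=1$, would be bounded. They would accumulate at a pair with $e(a,b)=0$ and $|b|\le|a|$, contradicting (i).

Call $j$ *growing* if $(\xi_{j-1},\xi_j)$ satisfies the first alternative. Let $U$ be the sum of $|\xi_{j-1}|+|\xi_j|$ over growing indices, and let $W$ be the sum of $|\xi_j-\xi_{j-1}|$ over the others. Then

$$\sum_j|\xi_j-\xi_{j-1}|^q\le(U+W)^q,\qquad W^q\le\delta^{-1}N^{q-1}\sum_je(\xi_{j-1},\xi_j).$$

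This proves the claim if $\delta U\le2W$. If $\delta U>2W$, there is a growing index, so $|\xi_N|\le U+W$. Moreover,

$$|\xi_N|-|\xi_0|\ge\delta U-W\ge\delta(U+W)/3.$$

The mean value theorem now gives $\Delta(\xi_0,\xi_N)\ge(\delta/6)^2(U+W)^q$. □

## 3 Main Results

**Theorem 3.1** *Let $N\ge1$, $0\le\beta<1$ and $C_i=E$ for all $i$. Assume (C1)–(C4).*

(i) *If $\beta_n\ge\beta$ for all $n$ and $\sup\rho_n<R(N,\beta)$, then $x_n\to\Pi_\Omega u$.*

(ii) *Let $\dim E>N$ and $\rho>R(N,\beta)$. There are a Euclidean space $F$ of dimension at most $N+2$, an operator $A$, polyhedra $Q_1,\dots,Q_N$ with $\Omega\ne\emptyset$, and $u\in E$ with the following property. Whenever $\rho_n\to\rho$ and $\beta_n\to\beta$, one can choose $x_1$ and anchors $u_n$, equal to $u$ with at most one exception, such that*

$$\liminf_{n\to\infty}\operatorname{dist}(Ax_n,Q_1)>0.$$

*In particular, no subsequence of $\{x_n\}$ converges weakly to a solution.*

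*Proof* (i) Here $y_n=v_{n,N}$. For $z\in\Omega$, (2.3) and $t_n\le1-\beta$ give

$$\begin{aligned}
\frac{D_p(z,w_n)-D_p(z,x_n)}{t_n}
&=\Phi_{t_n}(Jx_n;h_{n,1},\dots,h_{n,N})-\sum_j\langle v_{n,j-1}-z,h_{n,j}\rangle\\
&\le-\Big(\kappa(\rho_n)-\frac{c_q(N,\beta)}q\Big)\sum_j\|h_{n,j}\|^q.
\end{aligned}$$

The coefficient in parentheses has a positive lower bound, so Lemma 2.4 applies.

(ii) Put $t=1-\beta$ and $\kappa=\kappa(\rho)$. By hypothesis, there are $\xi_0,h_1,\dots,h_N$ such that

$$\Phi_t(\xi_0;h_1,\dots,h_N)>\kappa\sum_j\|h_j\|^q,\qquad P_0:=\operatorname{span}\{h_1,\dots,h_N\}\ne E^*. \tag{3.1}$$

The rest of the proof uses only (3.1), and it gives $\dim F=\dim P_0+2$. We keep $P_0$ fixed. After a small perturbation of the steps within $P_0$, all $h_j$ and $w:=-t\sum_jh_j$ are nonzero.

A *cycle* is an array $h^{k,j}\in E^*$, $0\le k\le m$, $1\le j\le N$, with sum zero. Its points are

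$$\xi^{k,j}=\xi_0-t\sum_{l<k}\sum_{i=1}^Nh^{l,i}-\sum_{i<j}h^{k,i},\qquad x^{k,j}=J^{-1}\xi^{k,j}.$$

Thus row $k$ describes one damped sweep, and its $j$th step is taken at $x^{k,j}$. The *surplus* of the cycle is the sum of the numbers

$$\sigma^{k,j}=\langle x^{k,j},h^{k,j}\rangle-\kappa\|h^{k,j}\|^q.$$

For a nonzero step, put $\ell^{k,j}(x)=1+\langle x-x^{k,j},Y(h^{k,j})\rangle$. Column $j$ is *compatible* if its steps are nonzero and there are weights $\omega^{k,j}>0$ with

$$\omega^{k,j}\ell^{k,j}(x^{l,j})<\omega^{l,j}\qquad(l\ne k). \tag{3.2}$$

Positive surplus and compatibility both persist under small perturbations of a cycle.

**Step 1. A cycle with positive surplus and a compatible first column.** Let $x(s)=J^{-1}(\xi_0+sw)$. The function $\langle x(s),w\rangle$ is continuous and strictly increasing. Hence a minimizer $s_\mu$ of $\langle x(s),\mu w-Y(h_1)\rangle$ on $[0,2]$ tends to $0$ as $\mu\to\infty$. Fix a large $\mu$ and replace $\xi_0$ by $\xi_0+s_\mu w$. This preserves the inequality in (3.1) and gives

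$$\langle x(s)-x(0),Y(h_1)\rangle\le\mu\langle x(s)-x(0),w\rangle\qquad(0\le s\le1). \tag{3.3}$$

Set $h^{0,j}=h_j$. For $1\le k\le m$, set $h^{k,1}=w/(tm)$ and $h^{k,j}=0$ for $j\ge2$. This is a cycle, and $\xi^{k,1}=\xi_0+(1-\frac{k-1}m)w$ for $k\ge1$. By convexity,

$$\sum_{k=1}^m\langle x^{k,1},h^{k,1}\rangle\ge\frac{\varphi(\xi_0+w)-\varphi(\xi_0)}t,$$

while $\sum_{k=1}^m\|h^{k,1}\|^q=m^{1-q}\|w/t\|^q\to0$. By (3.1), the surplus is positive for large $m$.

For $k\ge1$ we have $Y(h^{k,1})=\mu_mw$, where $\mu_m=(tm)^{q-1}/(\kappa\|w\|^q)$. Fix $m$ so large that also $\mu_m\ge\mu$, and put

$$\omega^{k,1}=\exp\big(\mu_m\langle x^{k,1},w\rangle\big)\qquad(0\le k\le m).$$

The exponents are distinct. The inequality $1+s<\exp s$ for $s\ne0$ gives (3.2) for $k\ge1$. Combined with (3.3), it also gives (3.2) for $k=0$.

**Step 2. The other columns.** Suppose $N\ge2$. Add $\eta w$ to $h^{0,1}$ and subtract it from $h^{0,N}$. This translates the points $\xi^{0,j}$, $j\ge2$, by $-\eta w$ and moves no other point. By strict monotonicity, we can choose a small $\eta$ such that, for each $j\ge2$, the numbers

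$$s^{k,j}=\langle x^{k,j}-x^{0,j},w\rangle,\qquad 0\le k\le m,$$

are distinct.

Now replace each zero step $h^{k,j}$ by $\delta\operatorname{sgn}(s^{k,j})w$, and adjust $h^{0,N}$ to keep the sum zero. Fix $j\ge2$ and order the rows by increasing $|s^{k,j}|$, breaking ties arbitrarily. If $l$ precedes $k$, then $\operatorname{sgn}(s^{k,j})(s^{l,j}-s^{k,j})<0$. As $\delta\downarrow0$, the points move by $o(1)$ and $\|Y(h^{k,j})\|\to\infty$. Thus $\ell^{k,j}(x^{l,j})<0$ for small $\delta$.

Choose the weights in this order, each large enough that $\omega^{k,j}>\omega^{l,j}\ell^{l,j}(x^{k,j})$ for all preceding $l$. Then every column is compatible, the surplus is positive, and all steps lie in $P_0$.

**Step 3. A common solution.** Choose $z_0\in E$ annihilating $P_0$ and $b\in E^*$ with $\langle z_0,b\rangle=1$. Let $\bar\sigma>0$ be the mean of the numbers $\sigma^{k,j}$. Consider the cycle

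$$h_\varepsilon^{k,j}=h^{k,j}+\varepsilon(\bar\sigma-\sigma^{k,j})b$$

and the point $z=-z_0/\varepsilon$. Since $-\langle z,h_\varepsilon^{k,j}\rangle=\bar\sigma-\sigma^{k,j}$, we have

$$\langle x_\varepsilon^{k,j}-z,h_\varepsilon^{k,j}\rangle-\kappa\|h_\varepsilon^{k,j}\|^q\longrightarrow\bar\sigma\qquad(\varepsilon\to0).$$

Fix a small $\varepsilon>0$ and drop it from the notation. The cycle now has steps in $P=P_0+\mathbb Rb$, all its columns are compatible, and

$$\ell^{k,j}(z)<0\qquad\text{for all }k,j. \tag{3.4}$$

**Step 4. The polyhedra.** Let $\nu=\dim P$. Evaluation on a basis of $P$ defines $B:E\to\mathbb R^\nu$, and $B^*$ is an isomorphism onto $P$. The map

$$\Theta:\xi_0+P\to\mathbb R^\nu,\qquad \Theta(\xi)=BJ^{-1}\xi,$$

is a homeomorphism. Indeed, in coordinates it is the gradient of a strictly convex $C^1$ function of superlinear growth.

Let $W^{k,j}$ be a closed cube centered at $(B^*)^{-1}Y(h^{k,j})$. Define convex polyhedral functions on $\mathbb R^\nu$ by

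$$\gamma_j(s)=\max_k\max_{y\in W^{k,j}}\omega^{k,j}\big(1+(s-Bx^{k,j})\cdot y\big).$$

If the cubes are small, (3.2) and (3.4) give

$$\gamma_j(Bz)<0,\qquad\gamma_j(Bx^{k,j})=\omega^{k,j},\qquad\omega^{k,j}W^{k,j}\subset\partial\gamma_j(Bx^{k,j}).$$

For a large number $L$, take $F=\mathbb R^\nu\times\mathbb R$ with the Euclidean norm and set

$$Ax=(LBx,0),\qquad Q_j=\{(Ls,r):r\ge\gamma_j(s)\}.$$

Then $z\in\Omega$.

Independently of $L$, choose closed balls $K^{k,j}\subset P\setminus\{0\}$, centered at $h^{k,j}$, with $Y(K^{k,j})\subset B^*W^{k,j}$. For $h\in K^{k,j}$, write $Y(h)=B^*y$ and $\omega=\omega^{k,j}$, and put

$$Z^{k,j}(h)=\Theta^{-1}\big(Bx^{k,j}+L^{-2}\omega^2y\big),\qquad v=J^{-1}Z^{k,j}(h).$$

The vector

$$Av-(LBx^{k,j},\omega)=\omega(L^{-1}\omega y,-1)$$

is an outer normal to $Q_j$ at $(LBx^{k,j},\omega)$. It therefore equals $(I-P_{Q_j})Av$, and

$$\operatorname{dist}(Av,Q_j)\ge\omega,\qquad\frac{\nabla f_j(v)}{pf_j(v)}=\frac{Y(h)}{1+L^{-2}\omega^2|y|^2}. \tag{3.5}$$

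By Lemma 2.2, the step at $v$ with parameter $\rho_n$ is

$$\frac{\rho_n}{\rho}\lambda^{k,j}(h)\,h,\qquad\lambda^{k,j}(h)=(1+L^{-2}\omega^2|y|^2)^{p-1}. \tag{3.6}$$

The maps $Z^{k,j}$ and $\lambda^{k,j}$ are continuous. As $L\to\infty$, they converge uniformly on $K^{k,j}$ to $\xi^{k,j}$ and $1$, respectively.

**Step 5. An exact trajectory.** Put $u=J^{-1}\xi_0$, and let $k(n)$ be the residue of $n$ modulo $m+1$. The set

$$\mathcal K=\prod_{n\ge n_0}\prod_{j=1}^NK^{k(n),j}$$

is compact and convex in the product topology. For $g=(g_{n,j})\in\mathcal K$, put $\zeta_{n,j}=Z^{k(n),j}(g_{n,j})$ for $j\le N$. Define $\zeta_{n,N+1}\in\xi_0+P$ by

$$\zeta_{n+1,1}=\beta_n\zeta_{n,1}+(1-\beta_n)\big(\alpha_nJu+(1-\alpha_n)\zeta_{n,N+1}\big).$$

Consider the continuous map

$$(\Psi g)_{n,j}=\frac{\rho\,(\zeta_{n,j}-\zeta_{n,j+1})}{\rho_n\,\lambda^{k(n),j}(g_{n,j})}\in P.$$

As $L,n_0\to\infty$, the difference $(\Psi g)_{n,j}-h^{k(n),j}$ tends to zero uniformly in $g$, $n\ge n_0$ and $j$. Hence $\Psi(\mathcal K)\subset\mathcal K$ for large $L$ and $n_0$, and $L$ can be fixed independently of the parameter sequences.

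The Schauder–Tychonoff theorem gives a fixed point of $\Psi$. By (3.6), the corresponding points $x_n=J^{-1}\zeta_{n,1}$ and $v_{n,j}=J^{-1}\zeta_{n,j+1}$ satisfy (1.2) for $n\ge n_0$, with anchor $u$. By (3.5), $\operatorname{dist}(Ax_n,Q_1)\ge\min_k\omega^{k,1}>0$.

Finally, take $n_0\ge2$. Since $J$ is onto and $(1-\beta_n)\alpha_n>0$, the required $x_{n_0}$ can be reached from any $x_1$ by changing only $u_{n_0-1}$. The last assertion follows because $A$ has finite rank. □

**Remark 3.2** If $\sup_n(\alpha_n+|\beta_n-\beta|+|\rho_n-\rho|)$ is small enough, Step 5 works with $n_0=1$, and the anchor is constant. The argument also permits $\alpha_n\equiv0$, so the failure is not caused by anchoring.

We now allow arbitrary input sets. For the given space $E$, let $\widehat R(N,\beta)$ be the supremum of all $r$ with the following property: $x_n\to\Pi_\Omega u$ for every problem (1.1) with $N$ output sets and every $x_1$, whenever (C1)–(C4) hold, $\beta_n\equiv\beta$ and $\sup\rho_n<r$. Theorem 1.1 gives $\widehat R(N,\beta)\ge\rho_*$.

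**Corollary 3.3** *Let $\dim E\ge2$ and $0\le\beta<1$.*

(i) *$\widehat R(N,0)=\rho_*$ for every $N\ge1$.*

(ii) *If $p=2$ and $N\ge2$, then $\widehat R(N,\beta)=\rho_*$.*

(iii) *If $N\ge2$, then $\widehat R(N,\beta)\le\rho_*\big(1+(N-1)^{1-q}\big)^{p-1}$.*

*In each case, every constant parameter above the stated bound fails for a problem with $C_i=E$ and polyhedral output sets in Euclidean $\mathbb R^3$.*

*Proof* Let $\rho$ exceed the stated bound and put $\kappa=\kappa(\rho)$. It suffices to satisfy (3.1) with collinear steps.

(i) Since $\kappa<\kappa_*$, there are $\xi_0,h$ with $d(\xi_0-h,\xi_0)>\kappa\|h\|^q$. Use the steps $h,0,\dots,0$.

(ii) There are $\xi_0,h$ with $\langle J^{-1}\xi_0-J^{-1}(\xi_0-h),h\rangle>2\kappa\|h\|^2$, since otherwise integration along segments would give $\kappa_*\le\kappa$. Use the steps $h,-h,0,\dots,0$.

(iii) Take $h_1=h$ and $h_2=\dots=h_N=-h/(N-1)$. Their sum is zero, so $\Phi_t=\Phi_1\ge d(\xi_0-h,\xi_0)$. Moreover,

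$$\sum_j\|h_j\|^q=\big(1+(N-1)^{1-q}\big)\|h\|^q.$$

Since $\kappa(1+(N-1)^{1-q})<\kappa_*$, a suitable pair $\xi_0,h$ gives (3.1). □

The next result shows that (ii) does not extend to $p>2$, and that the rate in (iii) is optimal.

**Theorem 3.4** *Let $E=L_p(\mu)$ with $p>2$, and let $0<\beta<1$. There is $\varepsilon_p>0$, depending only on $p$, such that $x_n\to\Pi_\Omega u$ for arbitrary input sets whenever (C1)–(C4) hold, $\beta_n\ge\beta$ and*

$$\sup\rho_n<\rho_*\big(1+\varepsilon_p\beta N^{1-q}\big).$$

*Consequently, if $\dim E\ge2$ and $p,\beta$ are fixed, then*

$$\widehat R(N,\beta)-\rho_*\asymp N^{-1/(p-1)}\qquad(N\to\infty).$$

*Proof* The functions $\varphi$ and $d$ are integrals of their scalar versions, so $c_q$ is the scalar constant. Below, $c$, $C$, $C'$ and $c_1$ denote positive constants depending only on $p$. Fix $n$ and $z\in\Omega$. Write $t=t_n$, $\xi_j=Jv_{n,j}$, $\eta=Jy_n$ and

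$$\sigma=\sum_{i=1}^Ma_{n,i}D_p(\Pi_{C_i}v_{n,N},v_{n,N}).$$

By (2.1)–(2.3) and convexity of $V(z,\cdot)$,

$$D_p(z,y_n)-D_p(z,x_n)\le\big(\kappa_*-\kappa(\rho_n)\big)\sum_j\|h_{n,j}\|^q-\sum_j\int e(\xi_{j-1},\xi_j)\,d\mu-\sigma. \tag{3.7}$$

Damping gives a further decrease. Using (2.4), $1-t\ge\beta$ and $(1-t)a^2+tb^2\ge t(1-t)(a+b)^2$, we obtain

$$\begin{aligned}
(1-t)D_p(z,x_n)+tD_p(z,y_n)-D_p(z,w_n)
&=(1-t)\,d(\xi_0,Jw_n)+t\,d(\eta,Jw_n)\\
&\ge c\beta t\int\Delta(\xi_0,\eta)\,d\mu.
\end{aligned} \tag{3.8}$$

By (2.4), symmetry of $\Delta$ and convexity of $d$ in its first argument,

$$\int\Delta(\eta,\xi_N)\,d\mu\le C\sum_{i=1}^Ma_{n,i}\,d(J\Pi_{C_i}v_{n,N},\xi_N)\le C'\sigma. \tag{3.9}$$

Now use $\Delta(\xi_0,\xi_N)\le2\Delta(\xi_0,\eta)+2\Delta(\eta,\xi_N)$ and integrate Lemma 2.5(ii). Together with (3.7)–(3.9), this gives

$$\frac{D_p(z,w_n)-D_p(z,x_n)}t\le\big(\kappa_*-\kappa(\rho_n)-c_1\beta N^{1-q}\big)\sum_j\|h_{n,j}\|^q-\frac\sigma2.$$

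Put $\varepsilon_p=c_1/\kappa_*$. By hypothesis, $\rho_n\le\rho_*(1+s)$ for some $s$ with $0\le s<\varepsilon_p\beta N^{1-q}$. Then $\kappa(\rho_n)\ge\kappa_*(1+s)^{1-q}\ge\kappa_*(1-s)$, and Lemma 2.4 applies. The last assertion follows from Corollary 3.3(iii). □

**Remark 3.5** These results do not decide convergence at the threshold itself. For $\beta>0$ and arbitrary input sets, we have determined the exact value of $\widehat R(N,\beta)$ only in the case of Corollary 3.3(ii).

## 4 Examples

### 4.1 Stable Divergence in Finite Dimensional Spaces

The trajectories in Theorem 3.1(ii) are specially selected. In $\ell_p^m$ a stronger failure occurs, even for the equation $x=0$. Here $\rho_*$ is independent of $m$.

**Theorem 4.1** *Let $p>2$ and $\rho>\rho_*$. There are $m$ and a smooth, strictly convex norm on $F=\mathbb R^m$ with the following property. Take $E=\ell_p^m$, $A=I$, $C_i=E$, $N=1$, $Q_1=\{0\}$, $\rho_n=\rho$ and $\beta_n=0$. For any $\{\alpha_n\}$ and $\{u_n\}$ satisfying (C1), there is a nonempty open set of initial points for which $\|x_n\|$ tends to infinity at least geometrically.*

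*Proof* Let $U$ be the map $Jx_n\mapsto Jy_n$. It is positively homogeneous of degree one. If $\rho>2p^{p-1}$, take $m=1$. Then $U\xi=(1-\rho p^{1-p})\xi$, and all sufficiently large initial points diverge geometrically. We may thus assume $2^{1-q}\le\kappa<\kappa_*$, where $\kappa=\kappa(\rho)$.

**Step 1. A rotating profile.** The function $k(T)=d(-T,1)/(1+T)^q$ equals $\kappa_*$ at $T_*$ and tends to $1/q<\kappa$ at infinity. Let $T_0>T_*$ be the first solution of $k(T)=\kappa$, and take $T\in(T_*,T_0)$. Choose $T_m\to T$ with $(m-1)/(1+T_m)\in\mathbb Z+\frac12$, and put

$$\xi_i=1-\frac{(1+T_m)i}{m-1}\quad(0\le i<m),\qquad x=J^{-1}\xi.$$

In Steps 1–3, subscripts on vectors denote coordinates. Zero lies midway between two consecutive $\xi_i$, so $\sum_i|\xi_i|^{q-2}=O(m)$.

Let $S$ be the cyclic shift $(S\xi)_i=\xi_{i-1}$. Then $\xi-S\xi=(1+T_m)(1,-\frac1{m-1},\dots,-\frac1{m-1})$. If $\bar x$ is the mean of the coordinates of $x$, it follows that

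$$a_i:=\langle S^{-i}x,\xi-S\xi\rangle=\frac{m(1+T_m)}{m-1}(x_i-\bar x).$$

These numbers decrease in $i$. By Riemann sums, $a_0\to d(-T,1)$ and $a_{m-1}\to-d(1,-T)$. Moreover,

$$d(-T,1)-d(1,-T)=(2/q-1)(T^q-1)+T-T^{q-1}>0.$$

Put $b_i=\langle S^{-i}x,S\xi\rangle/m$. There are $c,C>0$, independent of $T\in(T_*,T_0)$, such that for large $m$ and all $i$,

$$a_0-a_i\ge ci/m,\qquad a_0+a_i\ge c,\qquad |b_i|\le C,\qquad |b_0-b_i|\le Ci/m.$$

The last estimate holds because $\|Sx-x\|_1$ is bounded. Set $s_0=c/(3C)$. For $0\le s\le s_0$, the vector $h=\xi-(1+s/m)S\xi$ therefore satisfies

$$|\langle S^{-i}x,h\rangle|<\langle x,h\rangle\qquad(1\le i<m). \tag{4.1}$$

As $m\to\infty$,

$$\langle x,h\rangle-\kappa\|h\|_q^q\longrightarrow(1+T)^q\big(k(T)-\kappa\big)-\frac{s}{1+T}\int_{-T}^1|r|^q\,dr.$$

Fix $T$ so close to $T_0$ that this limit is negative at $s=s_0$. It is positive at $s=0$. For large $m$, we can thus choose $s\in(0,s_0)$ with

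$$\gamma:=\langle x,h\rangle=\kappa\|h\|_q^q. \tag{4.2}$$

Write $\eta=s/m>0$ and $\xi^+=(1+\eta)S\xi$.

**Step 2. The norm on $F$.** Let $g(y)=\|x\|_p^{p-1}\|y\|_p-\langle y,\xi^+\rangle$. Then $g(x)=\gamma$ and $\nabla g(x)=h$. The Hessian of $g$ at $x$ is a nonnegative quadratic form $H$ with kernel $\mathbb Rx$. For $\delta>0$, the smooth convex function

$$G(y)=\langle y,h\rangle+\delta\big(\sqrt{\delta^2+H(y)}-\delta\big)$$

agrees with $g$ to second order at $x$. By (4.1), we can choose $\delta$ and $\theta\in(0,\gamma)$ so that all the values $G(\pm S^{-i}x)$, except $G(x)$, are below $\theta$. Take as the unit ball of $F$ the set

$$\Big\{y:\ \sum_{i=0}^{m-1}\sum_\pm\big(G(\pm S^{-i}y)-\theta\big)_+^2\le(\gamma-\theta)^2\Big\}.$$

This is a symmetric, $S$-invariant convex neighborhood of zero. It is bounded because $H(y)$ and $|\langle y,h\rangle|$ are bounded on it. Each summand is $C^1$ and is strictly convex where positive, so the norm is smooth and strictly convex.

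Near $x$, the unit sphere is $\{G=\gamma\}$. Hence the norm is $C^\infty$ there and agrees with $g/\gamma$ to second order at $x$. The step at $x$ is thus a positive multiple of $h$. By (4.2) and the equality case of Lemma 2.2, it equals $h$. We conclude that $U\xi=(1+\eta)S\xi$. Also, $U$ commutes with $S$ and is $C^1$ near $\xi$.

**Step 3. The ray through $\xi$ attracts under $S^{-1}U$.** To compute the derivative of $U$ at $\xi$, we may replace the norm of $F$ by $g/\gamma$. For $\zeta$ near $\xi$ with $\|\zeta\|_q=\|\xi\|_q$, we have $\nabla g(J^{-1}\zeta)=\zeta-\xi^+$. The resulting map is

$$\zeta\longmapsto\xi^++\big(1-\chi(\zeta)\big)(\zeta-\xi^+),\qquad \chi(\zeta)^{q-1}=\frac{\langle J^{-1}\zeta,\zeta-\xi^+\rangle}{\kappa\|\zeta-\xi^+\|_q^q}.$$

Since $\chi(\xi)=1$, its derivative sends a tangent vector $v$, that is, one with $\langle x,v\rangle=0$, to $-\chi'(v)h$, where

$$(q-1)\gamma\,\chi'(v)=(q-1)\sum_i|\xi_i|^{q-2}v_ih_i-q\kappa\sum_ih_i^{\langle q-1\rangle}v_i. \tag{4.3}$$

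So the map induced on rays by $S^{-1}U$ has a derivative of rank at most one. Its only possibly nonzero eigenvalue is $-\chi'(v)/(1+\eta)$, with

$$v=S^{-1}h-\frac{\langle x,S^{-1}h\rangle}{\langle x,\xi\rangle}\,\xi.$$

All coordinates of $h$ are $O(1/m)$, except $h_0=O(1)$. Since $\langle x,\xi\rangle\asymp m$, all coordinates of $v$ are $O(1/m)$, except $v_{m-1}=O(1)$. The two sums in (4.3) are therefore $O(1/m)$ and $O(m^{1-q})$, while $\gamma$ is bounded below. For large $m$, the eigenvalue has modulus less than one. Fix such an $m$.

**Step 4. The anchors.** By Step 3, there is an open cone $\mathcal C$ around the ray through $\xi$ such that $S^{-1}U$ maps $\overline{\mathcal C}\setminus\{0\}$ into $\mathcal C$, and $\|U\zeta\|\ge(1+\eta/2)\|\zeta\|$ on $\mathcal C$. The vectors $\alpha_nJu_n/(1-\alpha_n)$ are bounded. Hence there is $r>0$ such that $Jx_n\in S^{n-1}\mathcal C$ and $\|Jx_n\|\ge r$ imply

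$$Jx_{n+1}\in S^n\mathcal C,\qquad\|Jx_{n+1}\|\ge(1-\alpha_n)(1+\eta/3)\|Jx_n\|.$$

The products $\prod_{l\le n}(1-\alpha_l)(1+\eta/3)$ have a positive infimum and eventually grow geometrically. The conclusion follows for every $x_1$ of sufficiently large norm with $Jx_1\in\mathcal C$. □

The norm on $F$ is part of this construction. We do not know whether, for $p>2$, the bound $\rho_*$ remains sharp for a single linear equation with a Hilbert data space.

### 4.2 The Thresholds in Infinite Dimensional Spaces

**Example 4.2** Let $E=L_p([0,\pi])$ and $C_i=E$. For one output set, $R(1,\beta)=\rho_*/(1-\beta)$, so sufficient damping makes any parameter admissible.

This is false for two output sets. As $t\downarrow0$, the function $\Phi_t(\xi_0;h_1,h_2)$ decreases to $\langle J^{-1}\xi_1-J^{-1}\xi_0,h_2\rangle$, uniformly for bounded steps. We combine Young's inequality with the scalar inequality

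$$|a^{\langle q-1\rangle}-b^{\langle q-1\rangle}|\le2^{2-q}|a-b|^{q-1}, \tag{4.4}$$

which is an equality for $b=-a$. This gives $c_q(2,\beta)/q\downarrow2^{2-q}p^{-1/p}q^{-1/q}$ as $\beta\uparrow1$. Thus, for all $N\ge2$ and all $\beta$,

$$\rho_*\le R(N,\beta)\le R(2,1^-)=2^{2-p}p^{p-1}\big(p^{1/p}q^{1/q}\big)^{p-1}\le4\mathrm e\,p^p2^{-p}. \tag{4.5}$$

Lemma 2.5(i) gives $T_*=3+2\sqrt2$ for $p=3$ and $T_*=8$ for $p=4$. The resulting values appear in Table 1.

**Table 1** Thresholds in $L_p$

| $p$ | No damping: $\rho_*$ | Two output sets, $\beta\uparrow1$ | Two-point oscillation: $2p^{p-1}$ |
|---|---|---|---|
| 2 | $4$ | $4$ | $4$ |
| 3 | $81(2-\sqrt2)/4\approx11.86$ | $\approx16.07$ | $18$ |
| 4 | $4096/81\approx50.57$ | $\approx86.45$ | $128$ |

**Example 4.3** For large $p$, long cycles are unavoidable near $\rho_*$. Suppose that $m$ nonzero self-adaptive steps $h_1,\dots,h_m$ with parameter $\rho$, taken at $v_1,\dots,v_m\in L_p$, form a closed orbit without damping or anchoring. Then $\sum_kh_k=0$, so (2.3) gives

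$$\kappa(\rho)\sum_k\|h_k\|^q\le\sum_k\langle v_k,h_k\rangle.$$

Put $W=\sum_k|h_k|$ pointwise. The values $Jv_k$ lie in an interval of length $W/2$. By (4.4) and Hölder's inequality,

$$\sum_kv_kh_k\le\frac W2\cdot2^{2-q}\Big(\frac W2\Big)^{q-1}\le\Big(\frac m4\Big)^{q-1}\sum_k|h_k|^q.$$

Integration yields $m\ge4p^{p-1}/\rho$. In particular, a two-point oscillation requires $\rho\ge2p^{p-1}$. By (4.5), every such closed orbit with $\rho\le2\rho_*$ has at least $2^p/(2\mathrm ep)$ steps.
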